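\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\Wscr}{\mathscr{W}}
\newcommand{\Sscr}{\mathscr{S}}
\newcommand{\Ascr}{\mathscr{A}}
\newcommand{\Cscr}{\mathscr{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\df}{\operatorname{def}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\title{Memoryless Behaviors Can Require Large Memories:\\
A Limit of Cheap Control in Embodied Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reactive embodied agent can approximate all of its behaviors with a network whose size depends only on the number of sensor states and on the embodied behavior dimension. We show that no bound of this kind holds for agents with an internal state, even if the body is finite and the desired behavior is a Markov chain on the world states that some controller with unbounded memory generates exactly. For every $0<\delta\le 1/2$ we construct one body, with three sensor bits and one actuator bit, and one such behavior, for which staying within total variation distance $0.99$ during $T$ steps takes $\Omega(T^{1/(2+\delta)})$ binary memory units. For this behavior $O(\sqrt T)$ units suffice. If the transition probabilities of the body may depend on $T$, then every exponent below one is attained with a number of world states that does not depend on $T$. In that setting, storing the whole sensorimotor history is nearly optimal. The lower bounds hold for arbitrary stochastic controllers, whatever their number of hidden units.
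\end{abstract}

\section{Introduction}

A controller should be no larger than its task demands. For an embodied agent the task is a behavior, that is, a stochastic process of its body and environment, and the body may take over much of the work. \citet{MGA14} made this principle of cheap design quantitative. They considered reactive agents, which choose each action from the current sensor value, so that every behavior is a Markov chain on the world states. They proved that a conditional restricted Boltzmann machine (CRBM) with $|\Sscr|+d-1$ hidden units approximates all of these behaviors arbitrarily well. Here $\Sscr$ is the set of sensor states and $d$ is the dimension of the set of behaviors. Neither the accuracy nor the duration of the behavior enters the bound. Their Appendix~C turns to agents with an internal state, notes that many such controllers may produce the same process on the world states, and leaves the study of this process open.

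Our goal is to find out how much of the bound survives the step to an internal state. It cannot cover all behaviors, because an agent with memory can play back an arbitrarily complicated sequence of actions. We therefore keep the notion of behavior from the reactive theory. The target is a Markov chain on finitely many world states, and we only require that some controller generates it exactly. Such a behavior has no memory of its own. The agent needs memory only because it does not see the world state.

We show that this need can be almost as large as for an arbitrary behavior. For one fixed Markov behavior of one fixed body, the number of binary memory units required for $T$ steps grows almost like $\sqrt T$, even at error $0.99$ (Theorem~\ref{thm:fixed}). For bodies of bounded size whose transition probabilities depend on $T$, the exponent comes arbitrarily close to one (Theorem~\ref{thm:scales}). No exponent above one is possible.

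Later work on cheap design improved the sizes of Boltzmann machines \citep{MR17}, restricted the randomness of optimal memoryless policies \citep{MGA15}, and studied policies on a given set of controller states \citep{Ay15}. The number of controller states has been studied mainly for partially observable Markov decision processes. To maximize a reward, it is enough to know the posterior distribution of the current world state \citep{Astrom65}. For qualitative objectives there are lower bounds on the number of controller states that are exponential in the size of the world \citep{CCT16,VJJ23}, but constant for a fixed world. \citet{KES26} bound the loss of reward caused by a limited memory. Closest to our question is the realization theory of hidden Markov models. Some processes of finite rank have no finite realization \citep{FR68}, and \citet{FLW22} give noisy versions for which the number of states is at least a power of the inverse noise level. There the target process is not Markov, and the bound amounts to logarithmically many binary units. We know of no earlier bound of polynomially many units for a fixed Markov target in a fixed finite world.

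The constructions rest on one observation. If the world does not know which of two sensor words the agent has seen, then prescribing the behavior imposes a linear equation between the agent's responses to these two words. A long chain of such equations can force a response that no finite world could check directly. Chains of this kind are familiar from the electronic mail game of \citet{Rubinstein89}. We use them to force the agent to solve the index problem of one-way communication \citep[see][]{KNR99}, and we control the errors along the chains by a congestion count, as in the method of canonical paths \citep{JS89}.

Section~\ref{sec:loop} fixes the model. Section~\ref{sec:cheap} gives two upper bounds and states the problem. Section~\ref{sec:case} contains the constructions and the lower bounds, and Section~\ref{sec:conclusions} discusses what remains open. The remaining proofs are collected in the Appendix.

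\section{The Sensorimotor Loop with Internal State}\label{sec:loop}

We use the causal structure from Appendix~C of \citet{MGA14}. A \emph{body} consists of finite sets $\Wscr$, $\Sscr$, $\Ascr$ of world, sensor and actuator states, an initial world state $w^0$, and Markov kernels
\[
\beta\colon\Wscr\to\Delta_\Sscr,\qquad \alpha\colon\Wscr\times\Ascr\to\Delta_\Wscr .
\]
A \emph{controller} consists of a finite or countable set $\Cscr$ of internal states, a distribution of the initial state $c^{-1}$, and Markov kernels
\[
\varphi\colon\Cscr\times\Sscr\to\Delta_\Cscr,\qquad \pi\colon\Cscr\to\Delta_\Ascr .
\]
At each time $t\ge0$ the loop draws, in this order,
\[
s^t\sim\beta(w^t;\cdot),\quad c^t\sim\varphi(c^{t-1},s^t;\cdot),\quad a^t\sim\pi(c^t;\cdot),\quad w^{t+1}\sim\alpha(w^t,a^t;\cdot).
\]
We say that the controller has $m$ \emph{memory units} if $|\Cscr|\le2^m$. The kernels $\varphi$ and $\pi$ are unrestricted. A lower bound on $m$ therefore applies to every network that carries $m$ binary values from one step to the next, for instance to a recurrent CRBM with any number of hidden units and any real weights.

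Let $\mathbb P_T$ be the distribution of $(w^1,\dots,w^T)$ under a controller. For a kernel $K\colon\Wscr\to\Delta_\Wscr$, let $\mathbb K_T$ be the corresponding distribution for the Markov chain that starts in $w^0$ and has transition kernel $K$.

\begin{definition}
The \emph{error} of a controller for the target $K$ at horizon $T$ is the total variation distance
\[
\err_T=\max_{E\subseteq\Wscr^T}|\mathbb P_T(E)-\mathbb K_T(E)|.
\]
We call $K$ a \emph{realizable Markov behavior} if some controller has $\err_T=0$ for all $T$.
\end{definition}

The behaviors of reactive agents are realizable Markov behaviors. Usually there are others, since past sensor values and actions carry information about the present world state.

\section{Cheap Representation of Markov Behaviors}\label{sec:cheap}

There are two situations in which Markov behaviors are cheap. If the sensor value determines the world state, then the agent knows everything that the world knows, and a reactive policy suffices. The next proposition covers the opposite situation, in which the world history determines everything that the agent has seen and done.

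\begin{proposition}\label{prop:nested}
Suppose that $\beta$ is deterministic and that, for all $w$ and $w'$, at most one action $a$ has $\alpha(w,a;w')>0$. Then every realizable Markov behavior is generated exactly by a controller with $|\Wscr|+\lceil\log_2|\Ascr|\rceil$ memory units.
\end{proposition}

For a general body the agent can always record its past.

\begin{proposition}\label{prop:history}
For every body, every controller and every $T$, there is a controller with $\lceil T\log_2(|\Sscr||\Ascr|)\rceil+1$ memory units that produces the same distribution $\mathbb P_T$.
\end{proposition}

This bound is the counterpart of non-embodied universal approximation. It makes no use of the kernels of the body or of the Markov property of the target. A theory of cheap control should improve on it.

\begin{problem}\label{problem}
How many memory units are needed to approximate a realizable Markov behavior during $T$ steps? Is there a bound that depends only on the body?
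\end{problem}

\section{A Case Study with Monitored Bodies}\label{sec:case}

\subsection{Definitions}

In our bodies the agent watches a stream of letters that it cannot influence. From time to time the world records its action.

\begin{definition}
A \emph{source} is a finite Markov chain with a fixed initial state. Each of its states carries a pair $(\sigma,\sigma')\in\Sscr^2$ and one of the \emph{verdicts} \textsf{none}, $0$, $1$, \textsf{coin}, \textsf{repeat}. A time whose verdict is not \textsf{none} is a \emph{test}. The verdict \textsf{repeat} may occur only directly after a test.

The \emph{monitored body} of the source has $\Ascr=\{0,1\}$. Its world state consists of a source state and a register with values in $\{0,1,\textsf{blank}\}$, which is initially blank. The sensor shows $\sigma$ or $\sigma'$, with probability $1/2$ each. The source moves on regardless of the action. After a test the register holds the action just taken, and at all other times it is blank.

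The \emph{target} $K$ is the kernel on $\Wscr$ obtained by taking the action $b$ at verdict $b\in\{0,1\}$, an independent fair bit at verdict \textsf{coin}, and the content of the register at verdict \textsf{repeat}.
\end{definition}

A pair is \emph{sharp} if $\sigma=\sigma'$ and \emph{blurred} otherwise. A word of pairs has a \emph{left reading} and a \emph{right reading}, formed by the first and by the second entries. The agent is not told the verdict or whether a pair is blurred, and the world does not record which entry was shown.

\begin{example}
Let $u_0,\dots,u_n$ be sensor words such that consecutive ones differ in one letter. Suppose that, for each $i<n$, the source can begin with the word of pairs whose readings are $u_i$ and $u_{i+1}$, with verdict \textsf{coin} at its last letter. Suppose that it can also begin with the sharp word $u_n$, with final verdict $b$. Let $p_i$ be the probability that the agent responds to $u_i$ with action $1$. Generating $K$ requires $p_i+p_{i+1}=1$ and $p_n=b$. Thus the response to $u_0$ must be $b+n \bmod 2$, although no single test involves more than two of the words.
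\end{example}

For approximate controllers we have to measure how far these equations fail. Define the \emph{residual} $r_t$ as $(-1)^{a^t}$ if the verdict at time $t$ is \textsf{coin}, as $2$ if the verdict demands a specific action and $a^t$ differs from it, and as $0$ otherwise. Fix a controller and a world history up to some time $\tau$. For a continuation of the source path up to a time $t>\tau$, the \emph{defect} is the absolute value of the conditional expectation of $r_t$, given this history and this continuation. The first lemma says that defects become visible in the world process.

\begin{lemma}\label{lem:detect}
Let $0=\tau_0<\tau_1<\dots<\tau_N$ be almost surely finite stopping times of the source, with at most $n$ tests strictly between consecutive ones, and let $0<\varepsilon\le1$. Suppose that, for each $i<N$ and each world history up to $\tau_i$ of positive probability, the defects at the times $\tau_i<t<\tau_{i+1}$ have expected sum at least $\varepsilon$. Then the distributions of $(w^1,\dots,w^{\tau_N})$ under the controller and under $K$ have total variation distance at least $1-\exp(-N\varepsilon^2/(18n))$.
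\end{lemma}

The size of the memory enters only through the following standard maximal inequality \citep[see][]{Massart00}.

\begin{lemma}\label{lem:max}
Let $\xi_1,\dots,\xi_n$ be independent symmetric random variables with values in $[-1,1]$. Let $\mathcal G\subset\mathbb R^n$ be a nonempty set of at most $2^m$ vectors of Euclidean norm at most $R$. Then $\E\max_{g\in\mathcal G}\sum_i\xi_ig_i\le R\sqrt{2m}$.
\end{lemma}

\subsection{A Single Behavior of a Single Body}

\begin{theorem}\label{thm:fixed}
Let $0<\delta\le1/2$. There are a body with $|\Sscr|=8$ and $|\Ascr|=2$, a realizable Markov behavior $K$ of this body, and constants $\kappa,\kappa'>0$, such that the following holds for all $m,T\ge1$.
\begin{enumerate}
\item[(a)] Every controller with $m$ memory units has $\err_T\ge1-2\exp(-\kappa T/m^{2+\delta})$.
\item[(b)] Some controller with $m$ memory units has $\err_T\le\kappa'\sqrt T/m$.
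\end{enumerate}
The chain $K$ is irreducible and aperiodic on the states that it reaches from $w^0$.
\end{theorem}

This body has $d\le8$, so the bound of \citet{MGA14} covers all its reactive behaviors with $15$ hidden units. By part~(a), no model with a fixed finite set of internal states has $K$ in the closure of its behaviors. This answers the second question of Problem~\ref{problem} in the negative.

The bound can also be read per time step. The inequality $1-\err_T\ge\frac12\exp(-\mathrm{KL})$ \citep[Lemma~2.6]{Tsybakov09} shows that the Kullback--Leibler divergence between $\mathbb P_T$ and $\mathbb K_T$, in either direction, is at least $\kappa T/m^{2+\delta}-\ln4$. A divergence rate $\varepsilon$ thus requires $\exp(\Omega(\varepsilon^{-1/(2+\delta)}))$ internal states.

\paragraph{The hidden task.}
We will force the agent, whenever it reads a binary number $y$, to recall a letter that lies $y$ places back. The sensor letters are the \emph{digits} $0,1$, the \emph{markers} $\dot0,\dot1,\ast$, and three signs $\#,\flat,\$$. A string of digits denotes a number, with the least significant digit first. For a marker $M$ and a digit $b$, define a marker $M_b$ and a digit $[M]$ by
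\[
\ast_0=\ast,\quad \ast_1=\dot0,\quad M_b=\dot b\ \text{ if }M\ne\ast,\qquad [\dot0]=0,\quad[\dot1]=[\ast]=1 .
\]
Consider the following rules for rewriting a suffix of a word. In them $\sigma$ is a letter other than $\#$, the digit string $y$ contains a $1$, the digit strings $p,q$ may be empty, and $M,M'$ are markers.
\begin{align}
\sigma\,\#\,y&\;\to\;\sigma\,\flat\,y,\tag{R1}\\
\sigma\,\flat\,y&\;\to\;\#\,\flat\,y,\tag{R2}\\
\#\,\flat\,y&\;\to\;\#\,{\ast}\,y\quad\text{and}\quad\#\,\#\,y\;\to\;\#\,{\ast}\,y,\tag{R3}\\
\#\,p\,M\,b\,q&\;\to\;\#\,p\,M\,M_b\,q,\tag{R4}\\
\#\,p\,M\,M'\,q&\;\to\;\#\,p\,[M']\,M'\,q,\tag{R5}\\
\#\,p\,M&\;\to\;\#\,p\,\$.\tag{R6}
\end{align}
Each rule changes exactly one letter. Inspection of the last non-digit of a word and of its neighbors shows that at most one instance of a rule applies to it. Rules (R4) and (R5) move a marker to the right. They copy the digits one place to the left and subtract one, with $\ast$ standing for a pending borrow. Once some rule applies, the rewriting continues until (R6) has been used, and no rule applies to a word that ends in $\$$.

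We can therefore define $f\colon\Sscr^*\to\{0,1\}$ by recursion. If a rule rewrites $v$ to $v'$, let $f(v)=1-f(v')$. Let $f(v\$)=f(v)$. For all other words let $f(v)=1$ if $v$ ends in $1\#0^\ell$ for some $\ell\ge1$, and $f(v)=0$ otherwise.

Let $y\ge1$ have $\ell$ digits and let $\sigma$ be any letter. The rules lead from $\sigma\#y$ to $\#(y-1)\$$, where $y-1$ again has $\ell$ digits. We call this sequence of steps the \emph{round} of $(\sigma,y)$. It has $2\ell+2$ steps if $\sigma=\#$ and $2\ell+4$ steps otherwise. Both numbers are even, so $f(v\sigma\#y)=f(v\#(y-1))$. By induction,
\begin{equation}\label{eq:recall}
f(v_1\cdots v_n\#y)=1\iff v_{n-y}=1\qquad(0\le y<n).
\end{equation}

\paragraph{The body.}
Put $\theta=2^{-\delta/2}>3/4$ and $\eta=(1-\theta)/126$. The source draws independent triples $z_1,z_2,\dots$ from $\Sscr^2\times\{0,1\}$. A triple consists of the pair offered to the sensor and an \emph{alarm bit}. The two \emph{plain} triples $(0,0,0)$ and $(1,1,0)$ have probability $\theta/2$ each, and each of the other $126$ triples has probability $\eta$.

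A \emph{test word} is a word of triples in which the last alarm bit, and no other, equals $1$, and which is of one of two kinds:
\begin{itemize}
\item Its left and right readings are the two sides of an instance of (R1)--(R6). Its verdict is \textsf{coin}.
\item Both readings equal $\sigma\#0^\ell$, for some letter $\sigma$ and some $\ell\ge1$. Its verdict is $1$ if $\sigma=1$, and $0$ otherwise.
\end{itemize}
At most one suffix of $z_1\cdots z_t$ is a test word. If there is one, it gives the verdict at time $t$. If a test word ends at time $t-1$ and $z_t=(\$,\$,0)$, the verdict is \textsf{repeat}. In all other cases it is \textsf{none}. Note that a test word contains at most four triples that are not plain.

These conditions are regular, so a finite automaton computes the verdict from the triples. The source state consists of the current triple and the state of the minimal such automaton. We start with the triple $(\$,\$,1)$ and the initial state of the automaton. Reading this triple resets the automaton, and two copies of it lead from any world state to $w^0$. One copy leads from $w^0$ to itself. Hence the target $K$ is irreducible and aperiodic on the states that it reaches.

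\begin{proof}[Proof that $K$ is realizable]
Let the agent store all its sensor values and play $a^t=f(s^0\cdots s^t)$. This obeys the verdicts $0$, $1$ and \textsf{repeat}, by the definition of $f$. Suppose that the verdict at time $t$ is \textsf{coin}. The test word has exactly one blurred pair. All earlier tests precede this pair: the only earlier test that can fall inside the test word is a \textsf{repeat} at its first position, and then that position is sharp. Therefore, given $w^0,\dots,w^t$ and all other sensor values up to time $t$, the two entries of the blurred pair are still equally likely. The two possible sensor words differ by one rule and have opposite values of $f$. So $a^t$ is a fair bit given the world history.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(a)]
Let $L=2^\ell$ satisfy $8m\le L<16m$. We apply Lemma~\ref{lem:detect} with $\tau_i=2Li$. Fix a world history up to $\tau_i$, count time from there, and let $\Ecal$ be the expected sum of the defects at the times $1,\dots,2L-1$. We will show that $\Ecal\ge\eta^5\theta^\ell/16$.

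Start the controller from the conditional distribution of its internal state and feed it a nonempty word $v$. Let $\Phi(v)$ be the expectation of $(-1)^a$ for its last action $a$, and put
\[
D(v)=\Phi(v)-(-1)^{f(v)} .
\]
For a word $x$ of triples and a sensor word $u$, let $\Phi(x;u)$ and $D(x;u)$ be the averages of $\Phi(vu)$ and $D(vu)$ over the sensor words $v$ that $x$ produces. Write $\E_n$ for the expectation over a word $x$ of $n$ independent triples. All numbers $y$ are written with $\ell$ digits. Put
\[
G_n=\sum_{y=0}^{n-1}\E_n|D(x;\#y)|\qquad(0\le n\le L).
\]

\emph{Step 1: a small memory makes $G_L$ large.}
Let $x$ have length $L$. Put $\xi_j=1$ if $x_j=(0,0,0)$, $\xi_j=-1$ if $x_j=(1,1,0)$, and $\xi_j=0$ otherwise. Since $|D|\ge-\xi_{L-y}D$, equation~\eqref{eq:recall} gives
\[
G_L\ge\theta L-\E_L\sum_{y<L}\xi_{L-y}\Phi(x;\#y).
\]
Let $g_y(c)\in[-1,1]$ be the expectation of $(-1)^a$ after the controller has read $\#y$ from the internal state $c$. For each $x$, the vector $(\Phi(x;\#y))_{y<L}$ is a convex combination of the vectors $(g_y(c))_{y<L}$, $c\in\Cscr$, which have norm at most $\sqrt L$. By Lemma~\ref{lem:max},
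\begin{equation}\label{eq:large}
G_L\ge\theta L-\sqrt{2mL}\ge L/4 .
\end{equation}

\emph{Step 2: the defects bound $G_L$.}
Let $\omega$ be a test word with left reading $u$ and right reading $u'$, and let $\omega^+$ be $\omega$ followed by $(\$,\$,0)$. Write $\df(\cdot)$ for the defect at the end of a word of triples. For every $x$,
\begin{align}
|D(x;u)+D(x;u')|&=2\df(x\omega)&&\text{if $\omega$ has verdict \textsf{coin}},\label{eq:coin}\\
|D(x;u)|&=\df(x\omega)&&\text{if $\omega$ has verdict $0$ or $1$},\label{eq:anchor}\\
|D(x;u\$)-D(x;u)|&\le2\df(x\omega^+)&&\text{in both cases}.\label{eq:repeat}
\end{align}
The first two lines follow from the definitions of $f$ and of the residual. The left side of \eqref{eq:repeat} is at most twice the probability that the action changes at the final $\$$, given that the sensor showed $u$. The sensor shows $u$ with probability at least $1/2$, which gives the third line.

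Let $\Omega$ be the set of test words of length $\ell+2$. Put $R_{-1}=0$ and
\[
R_n=\sum_{\omega\in\Omega}\E_n\bigl[\df(x\omega)+\df(x\omega^+)\bigr].
\]
Let $\sigma$ be the sensor value produced by one random triple. Averaging inside an absolute value can only decrease it, so for $1\le n\le L$ we have
\begin{equation}\label{eq:resolve}
\E_n|D(x;\#y)|\le\E_\sigma\E_{n-1}|D(x;\sigma\#y)| .
\end{equation}
For $y=0$ we evaluate the right side with \eqref{eq:anchor}. For $y\ge1$, each step in the round of $(\sigma,y)$ is given by a test word in $\Omega$, and \eqref{eq:coin} yields
\[
|D(x;\sigma\#y)|\le|D(x;\#(y-1)\$)|+2\sum_{\omega\text{ in the round}}\df(x\omega).
\]
A test word occurs at most once in a round. It also determines $y$, because the rules lead from its left reading to $\#(y-1)\$$. Averaging over $\sigma$ and summing over $y$, we obtain
\[
G_n\le2R_{n-1}+\sum_{y=0}^{n-2}\E_{n-1}|D(x;\#y\$)| .
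\]
For $n\ge2$ we still have to remove the final $\$$. Apply the averaging argument of \eqref{eq:resolve} to the difference $D(x;\#y\$)-D(x;\#y)$. Every word $\sigma\#y$ is the left reading of a test word in $\Omega$, so \eqref{eq:repeat} bounds the last sum by $G_{n-1}+2R_{n-2}$. Thus $G_n\le G_{n-1}+2R_{n-1}+2R_{n-2}$ for $1\le n\le L$. Since $G_0=0$,
\begin{equation}\label{eq:small}
G_L\le4\sum_{n<L}R_n .
\end{equation}

\emph{Step 3: the defects are detected.}
For $\omega\in\Omega$, each of the words $\omega$ and $\omega^+$ has probability at least $\eta^5(\theta/2)^\ell=\eta^5\theta^\ell/L$. The words $x\omega$ and $x\omega^+$ with $|x|<L$ are distinct and have length at most $L+\ell+2<2L$. By \eqref{eq:large} and \eqref{eq:small},
\[
\Ecal\ge\frac{\eta^5\theta^\ell}{L}\sum_{n<L}R_n\ge\frac{\eta^5\theta^\ell}{16}=\frac{\eta^5L^{-\delta/2}}{16}=:\varepsilon .
\]
Lemma~\ref{lem:detect}, with $N=\lfloor T/(2L)\rfloor$ and at most $2L$ tests between consecutive stopping times, gives
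\[
\err_T\ge1-\exp\Bigl(-\frac{N\varepsilon^2}{36L}\Bigr)\ge1-2\exp\Bigl(-\frac{T\varepsilon^2}{72L^2}\Bigr).
\]
Since $L<16m$, this is the claim.
\end{proof}

For part~(b), the controller evaluates $f$ on a window of recent sensor values whose length is drawn at random. The random length spreads the error evenly over the tests. The details are in the Appendix.

\subsection{Bodies with Several Time Scales}

In Theorem~\ref{thm:fixed}, recalling one of $L$ letters takes a chain of roughly $L$ equations. The agent can miss each of them by about $1/L$, and so small a bias becomes visible only after about $L^2$ steps. This is the origin of the square root. To raise the exponent we arrange $L^k$ letters in a tree, where chains of length $O(kL)$ suffice.

\begin{theorem}\label{thm:scales}
For every integer $k\ge1$ there are constants $W_k$ and $\kappa_k>0$ with the following property. For every sufficiently large $T$ there are a body with $|\Wscr|\le W_k$, $|\Sscr|=5$ and $|\Ascr|=2$, and a realizable Markov behavior of this body, such that every controller with at most $\kappa_kT^{k/(k+2)}$ memory units has $\err_T>0.99$.
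\end{theorem}

Consequently, for no $\rho<1$ can Proposition~\ref{prop:history} be improved to $C(|\Wscr|,|\Sscr|,|\Ascr|)\,T^\rho$ memory units, even for Markov behaviors and error $0.99$. We describe the body here and prove the bound in the Appendix. It depends on $T$ only through an integer $L\ge2$, which sets its transition probabilities.

\paragraph{The hidden task.}
The letters are $0,1,\circ,\bullet$ and an end sign $\dashv$. A \emph{tree} of height $0$ is a digit. A tree of height $h\ge1$ is a list of $i\ge0$ dead items followed by $j\ge0$ live items and the end sign. An item is a sign, $\circ$ if it is dead and $\bullet$ if it is live, followed by a tree of height $h-1$. A \emph{counter} is a list $\circ^i\bullet^j{\dashv}$ whose items are bare signs. An \emph{episode word} is a tree of height $k$ followed by $k$ counters.

Let $\mu$ be the distribution on episode words in which all digits and all numbers $i,j$ are independent, the digits are fair, and each number takes the value $n\ge0$ with probability $\vartheta^n/L$, where $\vartheta=1-1/L$. To \emph{advance} a list is to turn its first live item into a dead one. This changes one letter and preserves the probability $\mu$ of the word.

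For an episode word $u$, let $A_1$ be its whole tree and let $A_{h+1}$ be the tree in the first live item of $A_h$, as long as there is such an item. The \emph{level} of $u$ is the index $h$ of the first counter with a live item, or $k+1$ if there is none. If $h\le k$ and $A_h$ exists and has a live item, then $u$ has a \emph{successor} $u'$. It is obtained by advancing $A_h$ if $A_h$ and counter $h$ together have an even number of live items, and by advancing counter $h$ otherwise. Items of deeper lists are not counted.

Put $f(u)=1-f(u')$ if $u$ has a successor. If $u$ has level $k+1$ and $A_{k+1}$ exists, let $f(u)$ be the digit $A_{k+1}$. In the remaining cases let $f(u)=0$. The recursion ends because each step removes a live item.

\paragraph{The body.}
The source produces independent episodes. For each episode it chooses uniformly one of $2k+1$ modes. A mode consists of a number $h\le k+1$ and, if $h\le k$, a choice between $A_h$ and counter $h$. The source draws $u$ from $\mu$, conditioned on the first $h-1$ counters having no live item. It emits $u$ as a word of sharp pairs, except that the sign of the first live item of the chosen list, if there is one, becomes the pair $(\bullet,\circ)$.

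At the last letter the verdict is \textsf{coin} if $u$ has level $h\le k$ and the right reading is the successor of $u$. It is $f(u)$ if $h=k+1$. All other verdicts are \textsf{none}. The episode closes with one more end sign, during which the register shows the recorded action. The source starts in this closing state.

While it emits an episode, the source only has to store the mode, the current depth or counter, a few flags for each open list, a parity bit, and the digit $A_{k+1}$. So the number of its states is bounded in terms of $k$ alone. The target is realizable by the agent that responds to each episode word $u$ with $f(u)$. Indeed, at a \textsf{coin} test all earlier recorded actions belong to earlier episodes, and the two equally likely readings have opposite values of $f$.

\section{Conclusions}\label{sec:conclusions}

We asked whether the size bound of cheap control extends from reactive agents to agents with an internal state. It does not, even for the Markov behaviors of a finite body. The number of memory units can grow polynomially with the duration of the behavior, and over bodies of bounded size it can grow almost linearly. In particular, a controller that stores only the posterior distribution of the world state, to $O(\log T)$ digits, is too small. The reactive theorem itself is not affected.

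Markov behaviors are cheap when the agent sees the world state, and also when the world history determines the agent's sensor values and actions. In our bodies each side lacks something that the other knows. These bodies are designed for the purpose, and the constants in the lower bounds are very small, so the results say nothing about a particular robot. They show that an extension of the theory needs assumptions beyond the sizes of the state spaces and the embodied behavior dimension.

One gap remains. For a single fixed body and behavior, the supremum of the possible exponents of $T$ lies between $1/2$ and $1$. Theorem~\ref{thm:fixed}(b) shows that our fixed examples do not go beyond $1/2$, and we do not know whether others do.

\appendix
\section{Technical Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:history}]
The probability of a trajectory of the loop is a product of factors of the body, which do not involve the internal states, and factors of the controller, which do not involve the world states. Hence, given $w^0,\dots,w^t$ and $h=(s^0,a^0,\dots,a^{t-1},s^t)$, the distribution of $a^t$ depends only on $h$. The new controller draws $a^t$ from this distribution as part of its update, stores $(h,a^t)$, and outputs $a^t$. It does so for $t<T$. If $|\Sscr||\Ascr|\ge2$, it needs at most $\sum_{t=0}^T(|\Sscr||\Ascr|)^t\le2(|\Sscr||\Ascr|)^T$ states. Otherwise one state suffices.
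\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nested}]
Take a controller that generates $K$. The world history now determines $h=(s^0,a^0,\dots,s^t)$. As in the preceding proof, the distribution of $a^t$ given the world history depends only on $h$. It is also determined by $K(w^t;\cdot)$, because different actions lead to disjoint sets of world states. Let $U(h)$ be the set of values of $w^t$ that have positive probability together with $h$. Then all members of $U(h)$ prescribe the same distribution of actions. If $(h,a,s)$ has positive probability, then $U(h,a,s)$ consists of those $w'$ with sensor value $s$ that satisfy $\alpha(w,a;w')>0$ for some $w\in U(h)$. So a controller that stores $U(h)$ and the action drawn from this distribution generates $K$. The empty set can mark its initial state.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:detect}]
Fix a world history up to $\tau_i$ that has positive probability under both processes. Let $P$ and $Q$ be the conditional distributions of its continuation up to $\tau_{i+1}$, under the controller and under $K$. Put
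\[
X=\sum_{\tau_i<t<\tau_{i+1}}\zeta_tr_t ,
\]
where $\zeta_t=\pm1$ is the sign of the conditional expectation in the definition of the defect. This sign is a function of the source path up to time $t$, and $r_t$ is a function of $(w^t,w^{t+1})$. We have $|X|\le2n$ and $\E_PX\ge\varepsilon$. Under $Q$, given the source path, the residuals of the \textsf{coin} tests are independent fair signs and all other residuals vanish. Thus $\E_QX=0$ and $\E_QX^2\le n$.

Let $H^2=\sum(\sqrt P-\sqrt Q)^2$. From $P-Q=2\sqrt Q(\sqrt P-\sqrt Q)+(\sqrt P-\sqrt Q)^2$ and the Cauchy--Schwarz inequality we get $\varepsilon\le2\sqrt nH+2nH^2$. Since $\varepsilon\le1$, this forces $\sqrt nH\ge\varepsilon/3$. Hence
\[
\sum\sqrt{PQ}=1-H^2/2\le\exp\bigl(-\varepsilon^2/(18n)\bigr).
\]
Apply this bound for $i=N-1,\dots,0$ in turn. For the distributions $\bar P,\bar Q$ of the whole path it gives $\sum\sqrt{\bar P\bar Q}\le\exp(-N\varepsilon^2/(18n))$. Their total variation distance is $1-\sum\min(\bar P,\bar Q)\ge1-\sum\sqrt{\bar P\bar Q}$.
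\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Let $Y$ be the maximum and let $\lambda>0$. Jensen's inequality and $\cosh t\le e^{t^2/2}$ give $e^{\lambda\E Y}\le\sum_{g}\E e^{\lambda\sum_i\xi_ig_i}\le2^me^{\lambda^2R^2/2}$. Thus $\E Y\le m/\lambda+\lambda R^2/2$, and we optimize over $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(b)]
Let $n=\lfloor(m-1)/6\rfloor$. By choosing $\kappa'$ large, we may assume that $n\ge4$ and $T\le n^2$. The controller stores its last action and the last $2n$ sensor values, initially filled with zeros. This takes $6n+1$ units. If the current letter is $\$$, it repeats its last action. Otherwise it draws a fresh $j$ uniformly from $\{n+1,\dots,2n\}$ and plays the value of $f$ on the last $j$ letters.

This controller always obeys the verdict \textsf{repeat}. Consider a time $t$ at which a test word of length at most $n$ ends. Every window contains the test word, so a verdict $0$ or $1$ is obeyed. At a verdict \textsf{coin}, condition on the world history and on all sensor values except the blurred one in the test word. As in the proof of realizability, the two readings are equally likely.

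For (R1)--(R5), neither reading ends in $\$$, and for each $j$ the two windows have opposite values of $f$. The action is then a fair bit. For (R6), the right reading ends in $\#p\$$, and the controller repeats the action $a^{t-1}$. That action was drawn afresh and was not recorded. Since $f(v\$)=f(v)$, it is distributed as the value of $f$ on the last $j$ letters at time $t$, with $j$ uniform in $\{n+2,\dots,2n+1\}$. The two ranges of $j$ differ in one element each. So the probability of action $1$ is within $1/(2n)$ of $1/2$.

Stop both world processes when a test word longer than $n$ first ends. Before that, each step contributes at most $4\cdot(1/(2n))^2=1/n^2$ to the divergence of the controlled process from the target. By Pinsker's inequality the stopped processes are within total variation distance $\sqrt T/n$. A long test word can end at a given time only if at most four of the last $n$ triples are not plain, which has probability at most $n^4\theta^{n-4}$. Therefore
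\[
\err_T\le\frac{\sqrt T}{n}+Tn^4\theta^{n-4}\le\bigl(1+n^6\theta^{n-4}\bigr)\frac{\sqrt T}{n}.
\]
The factor in parentheses is bounded in $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scales}]
Put $\gamma=30^{-k}$ and consider a controller with $m\le\gamma^2L^k/8$ memory units. Let $\tau_i$ be the closing time of the $i$th episode. Fix a world history up to $\tau_i$, and let $\Ecal$ be the expected defect in the next episode, which contains at most one test. For an episode word $u$, let $\Phi(u)$ be the expectation of $(-1)^a$ for the response to $u$, and put $D(u)=\Phi(u)-(-1)^{f(u)}$.

Call $u$ \emph{tested} if it has a successor $u'$ or has level $k+1$. The test with left reading $u$ has defect $\df(u)=|D(u)+D(u')|/2$ in the first case and $\df(u)=|D(u)|$ in the second. Under $\mu$, a counter has no live item with probability $1/L$. Writing $h(u)$ for the level, we get
\begin{equation}\label{eq:E}
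\Ecal=\frac1{2k+1}\sum_{u\text{ tested}}L^{h(u)-1}\mu(u)\df(u).
\end{equation}

\emph{Good words.}
Let $j_1,\dots,j_k$ be the numbers of live items in the counters of $u$. Let $B_1$ be the whole tree and let $B_{h+1}$ be the tree in the $(j_h+1)$st live item of $B_h$. Call $u$ \emph{good} if, for $h=1,\dots,k$ in turn, $j_h<L$ and the number of live items of $B_h$ exceeds $j_h$ by a positive even number. We have $j_h<L$ with probability $1-\vartheta^L\ge1-1/e$. Given such a $j_h$ and the conditions at the earlier levels, the second condition holds with probability $\vartheta^{j_h+2}/(1+\vartheta)\ge1/(6e)$. So the good words have total probability at least $\gamma$.

Follow the successors of a good word. For $h=1,\dots,k$, they advance $B_h$ and counter $h$ alternately, $j_h$ times each. After an even number of steps they reach a word of level $k+1$ with $A_{k+1}=B_{k+1}$. Hence $f(u)$ is the digit $B_{k+1}$, and $|D(u)|$ is at most twice the sum of the defects along this path.

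\emph{Congestion.}
Let $u$ be a tested word of level $h$. A good word whose path contains $u$ is determined by $u$ and its own numbers $j_g$ for $g\le\min(h,k)$. Indeed, at each level $g<h$ both lists have been advanced $j_g$ times. If $h\le k$, then $j_h$ and $u$ determine how often counter $h$ has been advanced, and the parity tells whether $A_h$ has been advanced equally often or once more. So there are at most $L^h$ such good words, and each has probability $\mu(u)$. By \eqref{eq:E},
\begin{equation}\label{eq:congestion}
\sum_{u\text{ good}}\mu(u)|D(u)|\le2(2k+1)L\,\Ecal .
\end{equation}

\emph{Memory.}
The left side of \eqref{eq:congestion} is at least $\gamma-\sum_{u\text{ good}}\mu(u)(-1)^{f(u)}\Phi(u)$. To bound this sum, condition on the shape of the tree, that is, on everything in it except the digits. Goodness then depends only on $j=(j_1,\dots,j_k)$. Different good $j$ select different digits, and these give independent fair signs $\xi_j$. Let $p_j\le L^{-k}$ be the probability of $j$. Let $g_j(c)\in[-1,1]$ be the expectation of $(-1)^a$ after the controller has read, from the state $c$, counters with $j$ live items and random numbers of dead items. Since the tree influences the response only through the internal state, the conditional value of the sum is at most
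\[
\E\max_{c\in\Cscr}\sum_{j\text{ good}}\xi_j\,p_jg_j(c)\le\sqrt{2mL^{-k}}\le\gamma/2 .
\]
Here we used Lemma~\ref{lem:max} and $\sum_jp_j^2\le L^{-k}$. Together with \eqref{eq:congestion} this gives
\[
\Ecal\ge\varepsilon:=\frac{\gamma}{4(2k+1)L}.
\]

\emph{Detection.}
Take $N=\lceil108/\varepsilon^2\rceil$ episodes. By Lemma~\ref{lem:detect} with $n=1$, the two processes up to $\tau_N$ have total variation distance at least $1-e^{-6}>0.995$. A list has fewer than $2L$ items on average, so the expected length of an episode is $O_k(L^k)$ and $\E\tau_N=O_k(L^{k+2})$. By Markov's inequality there is a constant $C_k$ such that $\tau_N>T$ has probability at most $0.005$ whenever $T\ge C_kL^{k+2}$. This probability is the same under both processes, and it follows that $\err_T>0.99$.

Finally choose $L=\lfloor(T/C_k)^{1/(k+2)}\rfloor$. For large $T$ we have $L\ge2$ and $\gamma^2L^k/8\ge\kappa_kT^{k/(k+2)}$, with a constant $\kappa_k>0$.
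\end{proof}

\end{document}
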